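\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{cite}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\newtheorem{remark}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}

\title{A one-inequality analysis of regularized coordinate minimization for nonconvex composite optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a simpler proof of the convergence rates stated by Lupu, Samoila, Florea and Necoara for regularized cyclic coordinate minimization, applied to the sum of a smooth function and a block separable one, both possibly nonconvex. Adding the subproblems of one cycle produces a smooth function that lies below the objective and touches it at the new iterate. Its value at the old iterate gives descent, and its gradient at the new iterate is a small subgradient. No subdifferential calculus is used, and the nonsmooth term drops out in the first step. We recover the $\mathcal{O}(1/K)$ stationarity bound and the rates under the Kurdyka-{\L}ojasiewicz property with the original constants. We also specialize the analysis to quantized matrix factorization.
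\end{abstract}

\section{Introduction}
\noindent Problems in which a smooth function couples several blocks of variables, each with its own constraint or penalty, are often solved one block at a time. Lupu, Samoila, Florea and Necoara \cite{Lup:26} study the scheme that visits the blocks cyclically and minimizes, in each block, the objective plus a quadratic regularization. Their main result \cite[Theorem 1]{Lup:26} is that, if the iterates are bounded, the smallest squared distance from the origin to the subdifferential over $K$ cycles is $\mathcal{O}(1/K)$. They also give rates for the objective residual under the Kurdyka-{\L}ojasiewicz (KL) property \cite[Theorem 2]{Lup:26}.

\medskip

\noindent This scheme is also known as the proximal Gauss-Seidel method. In the nonconvex nonsmooth setting it was analyzed for two blocks in \cite{AttBolRed:10} and for several blocks in \cite{AttBolSva:13,XuYin:13}, and an iteration complexity bound appears in \cite[Section 4.2]{JiaLin:19}. Linearized variants are treated in \cite{BolSab:14,CaiSon:23} and, recently, in \cite{Lau:26,Yan:26}. The established proof, whose most compact form known to us is \cite[Proposition 3 and Lemma 5]{AttBolRed:10}, has two separate branches. The first compares function values to obtain descent. The second applies the nonsmooth Fermat rule to each subproblem, isolates a subgradient of each nonsmooth term by the sum rule, assembles these by the product formula for separable functions, and uses the sum rule again to return to the objective. The proof in \cite{Lup:26} follows this route, through three lemmas.

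\medskip

\noindent \textit{Contributions.} We add the subproblems before drawing any conclusion from them. The new iterate minimizes their sum, and this sum differs from the objective by a smooth function. This observation is inequality \eqref{eq:key} below, and it is the only information about the algorithm that the rates require. In summary:
\begin{itemize}
\item Both branches of the usual proof are replaced by \eqref{eq:key}. The Fermat rule, the sum rule and the product formula are not needed, and no subgradient of a nonsmooth term is ever introduced. What remains is a computation with one smooth function.
\item Theorems 1 and 2 of \cite{Lup:26} follow with the same constants. The proof uses only the definition of a subgradient and elementary calculus.
\end{itemize}
The contribution is the argument, not the rates. The subgradient that we obtain is the same vector as in \cite{AttBolRed:10,Lup:26}, and we keep the usual Lipschitz estimate of its norm and the usual summation over the cycles.

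\medskip

\noindent The ingredients have precedents. Mairal \cite{Mai:13} bounds stationarity by the gradient of the smooth difference between a surrogate and the objective, and he assembles separable surrogates from block updates in a randomized method. His surrogates satisfy a majorization condition and are tangent to the objective where they are built. Our sum need have neither property: a telescoping identity takes their place. For convex composite quadratic problems, Li, Sun and Toh \cite{LiSun:19} show that a symmetric Gauss-Seidel cycle solves a single proximal problem. Summing block inequalities is also customary in the convex analysis of alternating minimization, see e.g., \cite[Section 11.2]{Che:26}. Finally, the description of subgradients through smooth minorants is classical \cite[Proposition 8.5]{RocWet:98}. We are not aware of an earlier proof of the present rates that combines these ideas.

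\medskip

\noindent \textit{Notations.} We split $x\in\mathbb{R}^n$ into blocks $x^{(i)}\in\mathbb{R}^{n_i}$, $i=1:N$, and use the Euclidean norm. We write $\nabla_j f$ for the $j$th partial derivative of $f$ and $\nabla_{(i)}f$ for the $i$th block of its gradient. If $F(x)$ is finite, a vector $s$ is a \textit{regular subgradient} of $F$ at $x$ when
\begin{equation}
\label{eq:def}
F(y)-F(x)\geq \langle s,y-x\rangle+o(\|y-x\|) \quad \text{as } y\to x.
\end{equation}
The limiting subdifferential $\partial F(x)$ consists of the limits of regular subgradients taken at points $y_l\to x$ with $F(y_l)\to F(x)$. In particular, it contains every $s$ satisfying \eqref{eq:def}. The stationarity measure $\min_{s\in\partial F(x)}\|s\|$ of \cite{Lup:26} is written $\dist(0,\partial F(x))$.

\medskip

\noindent \textit{Content.} Section II states the problem and the algorithm and proves the rates. Section III considers quantized matrix factorization, and Section IV concludes.

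\section{Regularized coordinate minimization through a smooth minorant}
\noindent We first fix the setting and recall the method of \cite{Lup:26}. The new argument is in Section II-C.

\subsection{Problem formulation}
\noindent The problem under study is
\begin{equation}
\label{eq:prob}
F^*=\inf_{x\in\mathbb{R}^n}F(x), \qquad F(x):=f(x)+\sum_{i=1}^N g_i(x^{(i)}).
\end{equation}

\begin{assum}
\label{ass1}
(i) The function $f$ is differentiable, with $\nabla f$ Lipschitz continuous on bounded sets, and each $g_i:\mathbb{R}^{n_i}\to(-\infty,+\infty]$ is proper and lower semicontinuous.\\
(ii) $F^*>-\infty$.
\end{assum}

\noindent No convexity is required. Assumption 1 of \cite{Lup:26}, in which $f$ is twice continuously differentiable and the infimum is attained, implies ours. For a sequence $(x_k)_{k\geq0}$, we denote the points visited inside cycle $k$ by
\[
x_{k,i}=\big(x_{k+1}^{(1)},\dots,x_{k+1}^{(i)},x_k^{(i+1)},\dots,x_k^{(N)}\big),
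\]
so that $x_{k,0}=x_k$ and $x_{k,N}=x_{k+1}$. We also put $d_k=x_{k+1}-x_k$.

\subsection{Regularized coordinate minimization algorithm}
\noindent Fix parameters $M_1,\dots,M_N\geq0$, the smallest being $M_{\min}$ and the largest $M_{\max}$. The smooth part of the $i$th subproblem in cycle $k$ is
\begin{align*}
\varphi_{k,i}(u)={}&f\big(x_{k+1}^{(1)},\dots,x_{k+1}^{(i-1)},u,x_k^{(i+1)},\dots,x_k^{(N)}\big)\\
&+\frac{M_i}{2}\|u-x_k^{(i)}\|^2 .
\end{align*}
With this notation, the \textit{Regularized Cyclic Coordinate Minimization} (RCCM) method is Algorithm \ref{alg:rccm}.

\begin{algorithm}
\caption{RCCM \cite{Lup:26}}
\label{alg:rccm}
\begin{algorithmic}
\STATE Choose $x_0\in\dom F$.
\FOR{$k\geq0$}
\FOR{$i=1:N$}
\STATE Select $\displaystyle x_{k+1}^{(i)}\in\argmin_{u\in\mathbb{R}^{n_i}}\;\varphi_{k,i}(u)+g_i(u)$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent Each subproblem has a proper objective, so every iterate lies in $\dom F$. When $M_i>0$, Assumption \ref{ass1} makes this objective lower semicontinuous and coercive, so a minimizer exists. Our results hold for any choice of the minimizers.

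\subsection{Convergence analysis of RCCM algorithm}
\noindent Suppose that the iterates are bounded, say contained in the cube $[-R,R]^n$. This cube also contains every $x_{k,i}$, and $\nabla f$ is Lipschitz on it. Since $\|x_{k+1}-x_{k,i}\|\leq\|d_k\|$, there is $L>0$ such that
\begin{equation}
\label{eq:L}
|\nabla_jf(x_{k+1})-\nabla_jf(x_{k,i})|\leq L\|d_k\|
\end{equation}
for all $k$, all $i$ and all coordinates $j$ in block $i$. We fix any such $L$ and set
\[
C=L\sqrt{n}+M_{\max}.
\]
The constant $C_f$ of \cite{Lup:26} bounds the rows of the Hessian at the mean value points for the differences in \eqref{eq:L}. Hence $L=C_f$ is admissible, and with this choice $C$ is exactly the constant of that paper. The following lemma contains the whole argument.

\begin{lem}
\label{lem:1}
Let Assumption \ref{ass1} hold and let the RCCM iterates be bounded. Then, for all $k\geq0$,
\begin{align}
F(x_k)-F(x_{k+1})&\geq\frac{M_{\min}}{2}\|d_k\|^2 \nonumber\\
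&\geq\frac{M_{\min}}{2C^2}\dist(0,\partial F(x_{k+1}))^2. \label{eq:main}
\end{align}
\end{lem}

\begin{proof}
Define the differentiable function
\[
h_k(y)=f(y)-\sum_{i=1}^N\varphi_{k,i}(y^{(i)}).
\]
Then $F(y)-h_k(y)=\sum_i(\varphi_{k,i}+g_i)(y^{(i)})$, and $y=x_{k+1}$ minimizes every term of this sum. Therefore
\begin{equation}
\label{eq:key}
\boxed{\,F(y)-F(x_{k+1})\geq h_k(y)-h_k(x_{k+1})\quad\forall y\in\mathbb{R}^n.\,}
\end{equation}
At $y=x_k$, the values of $f$ on the right-hand side telescope and cancel, leaving
\begin{align*}
&f(x_k)-f(x_{k+1})+\sum_{i=1}^N\Big(f(x_{k,i})-f(x_{k,i-1})+\frac{M_i}{2}\|d_k^{(i)}\|^2\Big)\\
&=\sum_{i=1}^N\frac{M_i}{2}\|d_k^{(i)}\|^2\geq\frac{M_{\min}}{2}\|d_k\|^2.
\end{align*}
As $y\to x_{k+1}$, the right-hand side of \eqref{eq:key} equals $\langle s_k,y-x_{k+1}\rangle+o(\|y-x_{k+1}\|)$, where $s_k=\nabla h_k(x_{k+1})$. This is definition \eqref{eq:def}, so $s_k\in\partial F(x_{k+1})$. The blocks of this gradient are
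\[
s_k^{(i)}=\nabla_{(i)}f(x_{k+1})-\nabla_{(i)}f(x_{k,i})-M_id_k^{(i)},
\]
and \eqref{eq:L} gives $\|s_k\|\leq L\sqrt n\,\|d_k\|+M_{\max}\|d_k\|=C\|d_k\|$.
\end{proof}

\noindent The main result of \cite{Lup:26} now follows by summation.

\begin{thm}
\label{thm:1}
Let Assumption \ref{ass1} hold, let $M_i>0$ for $i=1:N$, and let the RCCM iterates be bounded. Then, for all $K\geq0$,
\begin{equation}
\label{eq:rate}
\min_{k=0:K}\dist(0,\partial F(x_{k+1}))^2\leq\frac{2C^2\,(F(x_0)-F^*)}{M_{\min}(K+1)}.
\end{equation}
\end{thm}

\begin{proof}
The $K+1$ decreases $F(x_k)-F(x_{k+1})$, $k=0:K$, add up to at most $F(x_0)-F^*$. One of them is thus at most $(F(x_0)-F^*)/(K+1)$. Apply \eqref{eq:main} to that index.
\end{proof}

\begin{remark}
A third choice of $y$ in \eqref{eq:key} handles limit points, which also require a separate argument in the usual analysis \cite[Proposition 6]{AttBolRed:10}. In the setting of Theorem \ref{thm:1}, summing \eqref{eq:main} shows that $d_k\to0$. If $x_{k+1}\to\bar x$ along a subsequence, then both $h_k(\bar x)$ and $h_k(x_{k+1})$ tend to $(1-N)f(\bar x)$ along it. Taking $y=\bar x$ gives $\limsup F(x_{k+1})\leq F(\bar x)$, and so $F(x_{k+1})\to F(\bar x)$ by lower semicontinuity. Since the regular subgradients $s_k$ tend to zero, $0\in\partial F(\bar x)$ by definition.
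\end{remark}

\noindent We turn to the objective residual, with the KL property in the form used in \cite{Lup:26}. Let $F$ be equal to a constant $F_*$ on a compact set $\mathcal{X}$, and let $\gamma,\epsilon,\sigma_q>0$ and $q>1$. The property requires that
\begin{equation}
\label{eq:kl}
F(x)-F_*\leq\sigma_q\dist(0,\partial F(x))^q
\end{equation}
on the \textit{KL neighborhood}, which is the set of points $x$ with $\dist(x,\mathcal{X})\leq\gamma$ and $F_*<F(x)<F_*+\epsilon$.

\begin{thm}
\label{thm:2}
Let Assumption \ref{ass1} and the KL property \eqref{eq:kl} hold. Suppose that the RCCM iterates are bounded and lie in the KL neighborhood for $k\geq k_0$. Then, for all $k\geq k_0$,
\begin{equation}
\label{eq:klrate}
F(x_{k+1})\leq F(x_k)-\frac{M_{\min}}{2C^2}\left(\frac{F(x_{k+1})-F_*}{\sigma_q}\right)^{2/q}.
\end{equation}
\end{thm}

\begin{proof}
Bound the distance in \eqref{eq:main} from below by \eqref{eq:kl} at $x=x_{k+1}$.
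\end{proof}

\noindent Subtracting $F^*$ from both sides gives the statement of \cite[Theorem 2]{Lup:26}. For completeness, we derive the resulting rates, in the tradition of \cite{AttBol:09}. Let $M_{\min}>0$ and put $\Delta_k=F(x_k)-F_*$ and $\mu=M_{\min}/(2C^2\sigma_q^{2/q})$. For $k\geq k_0$ we have $\Delta_k\in(0,\epsilon)$, and \eqref{eq:klrate} reads
\[
\Delta_{k+1}+\mu\Delta_{k+1}^{2/q}\leq\Delta_k.
\]
For $q=2$ this is the linear rate $\Delta_k\leq(1+\mu)^{-(k-k_0)}\Delta_{k_0}$. For $q>2$ it forces $\Delta_k\to0$ and gives the superlinear rate $\Delta_{k+1}\leq(\Delta_k/\mu)^{q/2}$. For $q\in(1,2)$, set $a=2/q-1\in(0,1)$ and $t=\mu\Delta_{k+1}^a\leq\mu\epsilon^a$, so that $\Delta_k\geq(1+t)\Delta_{k+1}$. Bernoulli's inequality gives $(1+t)^{-a}=(1-\frac{t}{1+t})^a\leq1-\frac{at}{1+t}$, whence
\[
\Delta_k^{-a}\leq\Delta_{k+1}^{-a}-\frac{a\mu}{1+t}\leq\Delta_{k+1}^{-a}-\frac{a\mu}{1+\mu\epsilon^a}.
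\]
Summing from $k_0$, we obtain the sublinear rate
\[
\Delta_k\leq\left(\frac{1+\mu\epsilon^a}{a\mu\,(k-k_0)}\right)^{\frac{q}{2-q}}\quad\forall k>k_0.
\]

\section{Application to quantized matrix factorization}
\noindent The application in \cite{Lup:26} is the minimization of $\frac12\|Y-UV^T\|_F^2$ over matrices $U$ and $V$ whose entries are integers in a fixed interval $[\alpha,\beta]$. It has the form \eqref{eq:prob}: the blocks are the columns of $U$ and $V$, and each $g_i$ is the indicator of a finite set. Assumption \ref{ass1} holds and the iterates are bounded.

\medskip

\noindent Here every feasible point is isolated in $\dom F$, so every vector satisfies \eqref{eq:def}. The left-hand side of \eqref{eq:rate} is therefore zero. Moreover, \eqref{eq:kl} cannot hold at a feasible point with $F(x)>F_*$, so the hypothesis of Theorem \ref{thm:2} is never met. The informative part of Lemma \ref{lem:1} for this problem is its first inequality.

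\begin{cor}
Apply RCCM with $M_{\min}>0$ to quantized matrix factorization. Then at most $2(F(x_0)-F^*)/M_{\min}$ cycles change the iterate. The sequence is eventually equal to a point $\bar x$ such that
\[
F(\bar x)\leq F(y)+\frac{M_i}{2}\|y-\bar x\|^2
\]
for every $i$ and every $y$ that differs from $\bar x$ only in block $i$.
\end{cor}

\begin{proof}
A nonzero integer vector $d_k$ has norm at least one. By \eqref{eq:main}, each cycle that changes the iterate lowers $F$ by at least $M_{\min}/2$, which gives the count. In a cycle with $x_{k+1}=x_k=\bar x$, the displayed inequality is the minimality of $\bar x^{(i)}$ in the $i$th subproblem.
\end{proof}

\section{Conclusions}
\noindent We have shown that one cycle of regularized coordinate minimization exactly minimizes the objective minus an explicit smooth function. Evaluating this function at the old iterate and differentiating it at the new one yields the stationarity rate and the KL rates of \cite{Lup:26}, with unchanged constants and without subdifferential calculus. For quantized matrix factorization, the same inequality shows that the iterates stop moving after finitely many cycles.

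\end{document}
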